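# On the Exact QoS Exponent of Fast Retrial Near Capacity and in Large Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The quality-of-service (QoS) exponent used to design 2-step random access with fast retrial is obtained by treating the devices' queues as independent. In this paper, we study the true exponent of the interacting queues when $N$ devices with independent Poisson arrivals of equal rate share $L$ preambles. For every $N\ge L\ge2$, we find it exactly on an interval of arrival rates just below capacity. It is set by an event in which all devices stay backlogged. For large systems with $N/L\to\eta>1$ and a positive limiting arrival rate, we find its limit at every load below capacity. The limit is the smaller of the decoupled exponent and an explicit function of $\sqrt N$ times the spare capacity. Thus, decoupling fails in a window of width proportional to $N^{-1/2}$, whose edge we determine. In these large systems, the decoupled exponent still governs growing queue thresholds of size $o(N)$, provided that the spare capacity is not exponentially small.

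**Index Terms**—Fast Retrial; Interacting Queues; QoS Exponent; Large Deviations

## I. Introduction

Delay-sensitive applications in machine-type communication (MTC) require long access delays to be rare. With fast retrial [1], a device that suffers a collision tries again in the next slot with a new random preamble. Choi [2], [3] modeled this scheme as buffered multichannel ALOHA and proposed to choose its parameters through the QoS exponent, i.e., the decay rate of the queue length distribution. The exponent in [3] rests on the approximation that devices transmit independently. Its improvement was left open there.

Rigorous work on buffered ALOHA has mainly concerned stability [4], [5]. Mean-field limits justify decoupling for typical behavior in large systems [6], and metastability is studied in [7]. Large deviations of multichannel throughput are studied in [8]. None of these gives the QoS exponent, since a rare event for one queue can involve all the others. For two queues, decay rates follow from the theory of random walks in the quarter plane [9], [10]. We are not aware of an exact exponent for fast retrial with three or more devices.

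In this paper, we obtain the following results for independent Poisson arrivals of equal rate.

- For every $N\ge L\ge 2$, the exponent is found exactly for loads sufficiently close to capacity (Theorem 1).
- When $N/L\to\eta>1$ and the arrival rate has a positive limit, the limiting exponent is found at every load below capacity. This gives a necessary and sufficient condition for the exponent of [3] to be asymptotically correct (Theorem 2).
- In the same regime, the exponent of [3] describes thresholds $1\ll\tau\ll N$ if the spare capacity is not exponentially small (Theorem 3).

The rare event behind the exact formula is an $N$-dimensional version of the bridge path of Foley and McDonald [9]. Most of the work lies in showing that no other way of building a long queue is more likely.

Section II gives the model, and Section III states the results. Section IV derives two general bounds. Finite and large systems are treated in Sections V and VI, respectively. Section VII gives numerical values, and Section VIII concludes the paper.

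*Notation:* $\mathbb Z=\{0,1,\ldots\}$ and $(x)^+=\max\{0,x\}$. The change of a quantity over the stated period is denoted by $\Delta$. Positive constants $c$ and $C$ may change from line to line.

## II. System Model

There are $N$ devices and $L$ preambles, with $N\ge L\ge2$. In slot $t$, device $n$ receives $a_n(t)\sim{\rm Pois}(\lambda)$ packets, where $\lambda>0$, and draws a uniform preamble $\ell_n(t)$. All these variables are independent. The device is *active*, and transmits, if $q_n(t)+a_n(t)\ge1$. Let $s_n(t)=1$ if no other active device has drawn $\ell_n(t)$, and $s_n(t)=0$ otherwise. Then,
$$q_n(t+1)=(q_n(t)+a_n(t)-s_n(t))^+. \tag{1}$$
Let $K(t)$ be the number of active devices, and put
$$Q=\sum_n q_n,\quad r=1-\frac1L,\quad \lambda_{\max}=r^{N-1},\quad \delta=\lambda_{\max}-\lambda .$$
We call $\lambda_{\max}$ the capacity and $\delta$ the spare capacity.

The system is *monotone*: with the same arrivals and preambles, larger initial queues remain larger. Deleting a device can only shorten the other queues.

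Let $\bar s_n\le s_n$ be the success indicator when all $N$ devices transmit. Then, $q_n$ is dominated by the *saturated queue* driven by $a_n-\bar s_n$, whose increments are independent and identically distributed (iid) with mean $-\delta$. For $\delta>0$, the irreducible chain $\mathbf q(t)$ therefore has a stationary distribution $\pi$. Kingman's bound gives
$$\mathbb E_\pi[q_n]\le\frac{{\rm Var}(a_n-\bar s_n)}{2\delta}\le\frac1\delta. \tag{2}$$
Unless stated otherwise, $\delta>0$.

We use three standard facts.

- **(F1)** If $Z$ is a function of $n$ independent variables and changes by at most $b$ when one of them is changed, then $\Pr(|Z-\mathbb EZ|\ge x)\le2e^{-2x^2/(nb^2)}$ [11].
- **(F2)** If $N$ balls are thrown into $L$ cells and $N/L\to\eta\in(0,\infty)$, the number of cells with exactly one ball, centered and divided by $\sqrt N$, is asymptotically normal with variance $e^{-\eta}-(\eta^2-\eta+1)e^{-2\eta}$ [12].
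- **(F3)** Suppose that convex functions $h_k$ on $\mathbb R^2$ converge pointwise to a strictly convex $h$, and that $\{h\le0\}$ is compact with non-empty interior. Then, $\{h_k\le0\}$ converges to $\{h\le0\}$ in Hausdorff distance. In particular, the rightmost points of these sets converge.

## III. QoS Exponent in Steady-State

Let $\theta^-$ and $\theta^+$ be the lower and upper limits of
$$-\frac1\tau\ln\pi(q_1\ge\tau),\qquad \tau\to\infty .$$
When they agree, their common value is the QoS exponent. For an isolated queue with success probability $p$, the relevant logarithmic moment generating function is
$$\Lambda(\theta;\lambda,p)=\lambda(e^\theta-1)+\ln(1-p+pe^{-\theta}).$$

### A. Finite Systems

Define
$$\psi(\theta,\gamma)=\ln\mathbb E\exp\Big(\theta(a_1-\bar s_1)+\gamma\sum_{n\ge2}(a_n-\bar s_n)\Big).$$
When all devices transmit, $j$ given devices all succeed with probability
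$$\beta_j=\frac{L!\,(L-j)^{N-j}}{(L-j)!\,L^N},\qquad j\le L,$$
where $0^0=1$, and $\beta_j=0$ for $j>L$. Expanding $e^{-\gamma\bar s_n}=1+(e^{-\gamma}-1)\bar s_n$ gives
$$\begin{aligned}\psi(\theta,\gamma)={}&\lambda(e^\theta-1)+(N-1)\lambda(e^\gamma-1)\\&+\ln\sum_{j=0}^{N-1}\binom{N-1}{j}(e^{-\gamma}-1)^j\big(\beta_j+(e^{-\theta}-1)\beta_{j+1}\big).\end{aligned}$$

The function $\psi$ is strictly convex, with $\psi(0,0)=0$ and $\partial_\theta\psi(0,0)=-\delta$. Let $(\theta_{\rm c},\gamma_{\rm c})$ be the point with the largest $\theta$ in the compact set
$$\{\theta\ge0,\ \gamma\ge0:\ \psi(\theta,\gamma)\le0\}.$$
We call $\theta_{\rm c}>0$ the *collective exponent*.

**Theorem 1.** *For every $N\ge L\ge2$, there is $\lambda_0<\lambda_{\max}$ such that*
$$\theta^-=\theta^+=\theta_{\rm c},\qquad \lambda_0<\lambda<\lambda_{\max}.$$
*Moreover, with $v_0=\lambda_{\max}(2-\lambda_{\max})$ and $v_1=\beta_2-\lambda_{\max}^2$,*
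$$\lim_{\delta\downarrow0}\frac{\theta_{\rm c}}{\delta}=\frac{1}{v_0+(N-1)v_1}\left(1+\sqrt{\frac{N(v_0+(N-2)v_1)}{v_0-v_1}}\right). \tag{3}$$

### B. Large Systems

We consider sequences of systems with
$$N\to\infty,\quad \frac NL\to\eta\in(1,\infty),\quad \lambda<\lambda_{\max},\quad \lambda\to\bar\lambda>0. \tag{4}$$
Note that $\bar\lambda\le e^{-\eta}$. Let $f(x)=xe^{-\eta x}$, let $\alpha<1/\eta$ be the smaller root of $f(\alpha)=\bar\lambda$, and let $p=e^{-\eta\alpha}>\bar\lambda$. The *decoupled exponent* of [3] is the root $\theta^*>0$ of
$$\Lambda(\theta^*;\bar\lambda,p)=0.$$

For $u\ge 0$, define $\vartheta(u)\ge0$ by
$$\Lambda(\vartheta(u);e^{-\eta},e^{-\eta})=\frac{u^2}{2\sigma^2},\qquad \sigma^2=2e^{-\eta}-(\eta^2-\eta+1)e^{-2\eta},$$
and let $\vartheta(\infty)=\infty$.

**Theorem 2.** *Suppose that (4) holds and $\delta\sqrt N\to u\in[0,\infty]$. Then,*
$$\lim_{N\to\infty}\theta^-=\lim_{N\to\infty}\theta^+=\min\{\theta^*,\vartheta(u)\}.$$
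*If $\vartheta(u)<\theta^*$, then $\theta^-=\theta^+=\theta_{\rm c}$ for all large $N$.*

If $\bar\lambda<e^{-\eta}$, then $u=\infty$ and the decoupled exponent is asymptotically correct. If $\bar\lambda=e^{-\eta}$, it is asymptotically correct if and only if
$$u\ge u_{\rm c}:=\sqrt{2\sigma^2\Lambda(\theta^*;e^{-\eta},e^{-\eta})}. \tag{5}$$

**Theorem 3.** *Suppose that (4) holds and $\ln(1/\delta)=o(N)$. If $\tau_N\to\infty$ and $\tau_N=o(N)$, then*
$$-\frac1{\tau_N}\ln\pi(q_1\ge\tau_N)\to\theta^*.$$

Thus, for $0<u<u_{\rm c}$, the tail first decays at rate $\theta^*$ and eventually at the strictly smaller rate $\theta_{\rm c}$.

### C. Access Delay

The results transfer to delay by the distributional form of Little's law [13]. Suppose that each queue is served in order of arrival. Let $D$ be the number of slots that a typical packet stays after its arrival slot, and let $Z$ be the number of packets it leaves behind. Then,
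$$\liminf_{d\to\infty}-\frac1d\ln\Pr(D\ge d)=\lambda(e^{\theta^-}-1). \tag{6}$$

To see this, note that an active device succeeds with probability between $\lambda_{\max}$ and 1. Hence, $\Pr(Z=j)$ is within constant factors of the stationary probability that $q_1+a_1=j+1$. It follows that $\sup\{\theta:\mathbb Ee^{\theta Z}<\infty\}=\theta^-$.

Later arrivals to the same queue do not affect $D$. Thus, $Z$ is the sum of a conditionally ${\rm Pois}(\lambda D)$ variable and the number of packets behind the given one in its own batch. The latter has all exponential moments, so Hölder's inequality gives (6).

## IV. Bounds on QoS Exponent

The first bound comes from keeping all queues non-empty while one of them grows.

**Lemma 1.** *For all $\lambda<\lambda_{\max}$, $\theta^+\le\theta_{\rm c}$.*

*Proof:* At $(\theta_{\rm c},\gamma_{\rm c})$ we have $\psi=0$, and $\gamma_{\rm c}$ minimizes $\psi(\theta_{\rm c},\cdot)$ on $[0,\infty)$. Thus, $\partial_\gamma\psi\ge0$ and $\gamma_{\rm c}\partial_\gamma\psi=0$ there. Strict convexity along the segment from the origin then gives $\partial_\theta\psi>0$.

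Let $S_n(t)=\sum_{j<t}(a_n(j)-\bar s_n(j))$. Tilt the increments exponentially by $(\theta_{\rm c},\gamma_{\rm c},\ldots,\gamma_{\rm c})$. Their tilted means satisfy $m_1>0$, and $m_n\ge0$ and $\gamma_{\rm c}m_n=0$ for $n\ge2$.

Take $T=\lceil\tau/m_1\rceil$ and $h=\lceil T^{2/3}\rceil$. By Kolmogorov's inequality, the event
$$\{|S_n(t)-m_nt|<h\ \text{ for all } n\text{ and }t\le T\}$$
has tilted probability tending to 1. Its original probability is therefore at least $e^{-\theta_{\rm c}m_1T-o(T)}$.

From any state, a single slot makes all queues at least $h$ with probability at least $e^{-O(h\ln h)}=e^{-o(T)}$. If the above event follows, no queue empties during the next $T$ slots. The queues then move as $S_n$, and $q_1$ ends above $\tau$. Starting from $\pi$ completes the proof. ∎

For the reverse bound, we use a state-dependent drift criterion of the type in [14]. For $\theta>\gamma\ge0$, let
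$$W_i=\theta q_i+\gamma\sum_{n\ne i}q_n .$$

**Lemma 2.** *Suppose that there are an integer $M$ and $\rho<1$ with the following property. For every initial state, there is a stopping time $J\in\{1,\ldots,M\}$ such that*
$$\mathbb E\,e^{W_i(J)-W_i(0)}\le\rho\quad\text{for all $i$ with } q_i(0)\ge M .$$
*Then, $\theta^-\ge\theta$.*

*Proof:* Let
$$V=\sum_ie^{W_i}=e^{\gamma Q}\sum_ie^{(\theta-\gamma)q_i}.$$
Queue increments are at most the arrivals. Thus, the expected maximum of each term over $M$ slots is at most $C$ times its initial value.

The terms with $q_i<M$ form at most a fraction $Ne^{(\theta-\gamma)(M-\max_nq_n)}$ of $V$, which is arbitrarily small outside a finite set. Hence, $\mathbb EV(J)\le\rho'V(0)+C$ for some $\rho'<1$.

Iterating the stopping rule from a fixed state gives times $J_k\ge k$ with $\sup_k\mathbb EV(J_k)<\infty$. Therefore,
$$\frac1T\sum_{t<T}\mathbb EV(t)\le\frac CT\sum_{k<T}\mathbb EV(J_k)$$
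is bounded in $T$. The ergodic theorem and Fatou's lemma give $\mathbb E_\pi V<\infty$, and so $\mathbb E_\pi e^{\theta q_1}<\infty$. ∎

## V. Finite Systems Near Capacity

In this section, $N$ and $L$ are fixed. If no queue is empty, one slot multiplies $e^{W_i}$ by $e^{\psi(\theta,\gamma)}$ on average. If several queues are empty, the one-slot drift can have the wrong sign.

The next lemma removes the effect of those states by a bounded correction. The idea is related to the boundary property of reflected Brownian motion in [15]. We allow infinite queues, which are always active. For them, $\Delta q_n$ means arrivals minus departures.

**Lemma 3.** *Let $\lambda=\lambda_{\max}$ and $0\le\kappa<1$. Suppose that $q_1(0)=\infty$ and some other queue is initially empty. Let*
$$X(T)=\Delta q_1+\kappa\sum_{n\ge2}\Delta q_n$$
*over the first $T$ slots. Then, $\mathbb EX(T)\to-\infty$.*

*Proof:* Let $z$ be the number of empty queues, and let $b_n\in[-1,1]$ be the conditional mean increment of queue $n$ in one slot. Put $g=\lambda e^{-\lambda}/(L-1)$. Given the state,
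$$\mathbb Es_n=\prod_{m\ne n}\Big(1-\frac{\Pr(m\text{ is active})}L\Big). \tag{7}$$
This gives three cases.

- If $z=0$, all $b_n=0$.
- If $z=1$, the empty queue has $b_n=(L-1)g$ and all others have $b_n=-g$.
- If $z\ge2$, every non-empty queue has $b_n\le-g$.

Let $I_T=\sum_{t<T}\Pr(z(t)\ge1)$. The initially empty queue is dominated by a saturated queue with zero-mean increments, which is recurrent. Thus, $I_T\to\infty$.

Let $R=\sum_{2\le m<n}(1+q_m+q_n)^{-1}$, with $1/\infty=0$. We first show that
$$\sum_{t<T}\mathbb ER(t)\le CI_T+C', \tag{8}$$
where only $C'$ depends on the initial state.

For two finite queues, consider the convex function $\phi=\sqrt{1+q_m^2+q_n^2}$, whose gradient has norm at most 1. With probability at least $\lambda e^{-2\lambda}/L^2$, the shorter queue receives one packet, the other receives none, and both draw the preamble of device 1. The pair then takes a unit step in its smaller coordinate. Along this step, the second derivative of $\phi$ is at least $c/(1+q_m+q_n)$. Using convexity for all other outcomes, we have
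$$\mathbb E[\Delta\phi\mid\mathbf q]\ge\frac{c}{1+q_m+q_n}-2\cdot\mathbf 1\{z\ge1\}.$$
Also, $\mathbb E\phi(T)\le1+q_m(0)+q_n(0)+2I_T$. Summing over slots and pairs gives (8).

Next, fix $\epsilon\in(0,1)$. Choose $h$ and a smooth non-decreasing $\chi$ such that $\chi(0)=0$, $\chi=1$ on $[h,\infty]$, and
$$(1+x)|\chi'(x)|+(1+x)^2|\chi''(x)|\le\epsilon .$$
A fixed smooth step function of $\ln(1+x)/\ln(1+h)$ has these properties for large $h$. For $n\ge2$, define
$$w_n=\prod_{m\ge2,\,m\ne n}\chi(q_m+q_n),\qquad H=\sum_{n\ge2}q_n(1-w_n).$$
Terms with $q_n\ge h$ vanish, and terms with $q_n=\infty$ are set to zero. Thus, $0\le H\le Nh$.

In the finite coordinates, $\partial_nH=1-w_n+O(\epsilon)$, and all second derivatives of $H$ are $O(\epsilon R)$. A queue falls by at most one per slot, so $R$ grows by at most a factor of 3 along the segment joining consecutive states. Taylor's formula gives
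$$\mathbb E[\Delta X-\kappa\Delta H\mid\mathbf q]\le b_1+\kappa\sum_{n\ge2}w_nb_n+C\epsilon\big(\mathbf 1\{z\ge1\}+R\big), \tag{9}$$
with $C$ independent of $\epsilon$.

If $z=1$ and queue $i$ is empty, then $w_i\le w_n$ for all $n\ge 2$. Since $N\ge L$,
$$b_1+\kappa\sum_{n\ge2}w_nb_n\le-g+\kappa w_ig\big(L-1-(N-2)\big)\le-(1-\kappa)g .$$
If $z\ge2$, every empty queue has $w_n=0$, and the same bound holds. Summing (9) and using (8), we obtain
$$\mathbb EX(T)\le Nh+C'-\big((1-\kappa)g-C\epsilon\big)I_T .$$
A sufficiently small $\epsilon$ completes the proof. ∎

*Proof of Theorem 1:* At $\lambda=\lambda_{\max}$, the covariance matrix $\boldsymbol\Sigma$ of $(a_n-\bar s_n)_n$ has diagonal entries $v_0$ and off-diagonal entries $v_1$. Its eigenvalues are $v_+=v_0+(N-1)v_1$ and $v_-=v_0-v_1$. Both are at least $\lambda_{\max}$, because the arrivals are independent.

With $\mathbf x=[x\ y\ \cdots\ y]^{\rm T}$, as $\delta\downarrow0$,
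$$\delta^{-2}\psi(\delta x,\delta y)\to\tfrac12\mathbf x^{\rm T}\boldsymbol\Sigma\mathbf x-\mathbf 1^{\rm T}\mathbf x .$$
The limit is non-positive on an ellipse. Its rightmost point is
$$x_*=\frac{1+(v_+-v_1)B}{v_+},\quad y_*=\frac{1-v_1B}{v_+},\quad\text{where } B=\sqrt{\frac{N}{v_-(v_+-v_1)}}.$$
Clearly, $x_*-y_*=B>0$.

We claim that $y_*>0$. Only $v_1>0$ needs checking. Since $\beta_2\le r^{2N-3}$, we have $v_1\le\lambda_{\max}^2/(L-1)$. For $N\ge L$, we also have $\lambda_{\max}\le\frac12$ and $N\lambda_{\max}\le Lr^{L-1}\le L/2$. Thus,
$$(v_1B)^2\le\frac{N\lambda_{\max}^2}{(L-1)^2}\le\frac{L}{4(L-1)^2}<1 .$$
By (F3), $(\theta_{\rm c},\gamma_{\rm c})/\delta\to(x_*,y_*)$. This proves (3) and shows that $\gamma_{\rm c}/\theta_{\rm c}\to\kappa:=y_*/x_*\in(0,1)$.

Apply Lemma 3 with this $\kappa$. The states $(q_2,\ldots,q_N)\in(\mathbb Z\cup\{\infty\})^{N-1}$ with a zero coordinate form a compact set. Also, $\mathbb EX(T)$ depends only on the values $\min\{q_n,T\}$. Hence, there is $M$ such that each of these states has some $T\le M$ with $\mathbb EX(T)\le-1$. Let $J$ be the smallest such $T$.

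During $M$ slots, a queue of length at least $M$ behaves as an infinite one. Thus, only finitely many initial states need be distinguished. By symmetry, the same $J$ works for every device $i$ with $q_i\ge M$.

By continuity, $\mathbb EX(J)\le-\frac12$ still holds when $\delta>0$ is small and $\kappa$ is replaced by $\gamma_{\rm c}/\theta_{\rm c}$. Take $(\theta,\gamma)=s(\theta_{\rm c},\gamma_{\rm c})$ with $0<s<1$. The variable $|X(J)|$ is at most $NM$ plus the arrivals in $M$ slots. Hence,
$$\mathbb Ee^{\Delta W_i}=\mathbb Ee^{\theta X(J)}\le1-\theta/2+C\theta^2<1$$
for all such $s$, once $\delta$ is small.

For a state with no empty queue, $J=1$ gives the factor $e^{\psi(\theta,\gamma)}$, which is less than 1 by strict convexity. Lemma 2 yields $\theta^-\ge s\theta_{\rm c}$. Letting $s\uparrow1$ and using Lemma 1 completes the proof. ∎

## VI. Large Systems

Throughout this section, (4) holds and constants do not depend on $N$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cN}$ for all large $N$, uniformly over the initial states considered.

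### A. Mean-Field Dynamics

The probability measures on $\mathbb Z\cup\{\infty\}$ form a compact space under the metric $\sum_{j\in\mathbb Z}2^{-j}|\mu(j)-\mu'(j)|$. Let $k(\mu)=1-e^{-\bar\lambda}\mu(0)$. Let $\Phi\mu$ be the law of $(q+a-s)^+$, where
$$q\sim\mu,\qquad a\sim{\rm Pois}(\bar\lambda),\qquad s\sim{\rm Bern}(e^{-\eta k(\mu)})$$
are independent. The map $\Phi$ is continuous and preserves stochastic order. We write $k_t=k(\Phi^t\mu)$.

Let $\nu$ be the stationary law of an isolated queue with parameters $(\bar\lambda,p)$. Flow balance gives $k(\nu)=\bar\lambda/p=\alpha$, so $\Phi\nu=\nu$.

**Lemma 4.** *Fix $t$ and $\epsilon>0$, and let $\mu$ be the empirical measure of the initial queue lengths. Then, w.o.p., the empirical measure at time $t$ is within $\epsilon$ of $\Phi^t\mu$, $|K(t)/N-k_t|\le\epsilon$, and*
$$\Big|\frac{Q(t)-Q(0)}N-\sum_{j<t}(\bar\lambda-f(k_j))\Big|\le\epsilon .$$

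*Proof:* Consider one slot. The variable $s_n$ is independent of $a_n$, and (7) gives $\mathbb Es_n=e^{-\eta k(\mu)}+o(1)$ uniformly. Hence, up to $o(1)$, the expected fractions of devices that are active, deliver a packet, and end with $j$ packets are $k(\mu)$, $f(k(\mu))$, and $\Phi\mu(j)$, respectively.

Changing one pair $(a_n,\ell_n)$ affects at most three devices, so (F1) applies to these fractions. The total number of arrivals obeys the Chernoff bound. Induction on $t$ and uniform continuity complete the proof. ∎

The next proof combines monotonicity with workload balance, which are also the tools of the mean-field analysis in [6]. Here, we must include the critical rate $\bar\lambda=e^{-\eta}$ and mass at infinity.

**Lemma 5.** *If $\mu(0)>0$, then either*
$$\inf_T\sum_{t<T}(\bar\lambda-f(k_t))=-\infty$$
*or $\Phi^t\mu\to\nu$. If $\mu(0)=1$, then $k_t\to\alpha$.*

*Proof:* Let $k_t^0$ be the sequence for the empty initial state. By monotonicity, $k_t^0\le\min\{\alpha,k_t\}$. The sum $\sum_{t<T}(\bar\lambda-f(k_t^0))$ has non-negative terms. It equals the mean queue length at time $T$, which is at most the mean of $\nu$. Thus, the series converges and $k_t^0\to\alpha$.

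The function $f$ increases on $[0,\alpha]$ and is at least $\bar\lambda$ on $[\alpha,1]$. Hence,
$$(\bar\lambda-f(k_t))^+\le\bar\lambda-f(k_t^0).$$
If the infimum in the lemma is finite, it follows that $\sum_t|\bar\lambda-f(k_t)|<\infty$. The only possible limit points of $k_t$ are then $\alpha$ and 1.

An inactive device remains empty, so $1-k_{t+1}\ge e^{-\bar\lambda}(1-k_t)$. The sequence cannot jump from near $\alpha$ to near 1, and therefore it converges.

Suppose that $k_t\to1$. Then, $\bar\lambda=e^{-\eta}$, and $f'(1)<0$ gives $\sum_t(1-k_t)<\infty$. However, the success probability is always at least $\bar\lambda$. An initially empty queue is thus dominated by a recurrent reflected walk. This gives $\sum_t\Phi^t\mu(0)=\infty$, a contradiction.

Hence, $k_t\to\alpha$ and the success probability tends to $p$. Comparison with queues having success probabilities $p\pm\epsilon$ shows that every initially finite queue converges in law to $\nu$. Then, $k_t\to\alpha+(1-\alpha)\mu(\infty)$, which forces $\mu(\infty)=0$. ∎

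**Lemma 6.** *For each $\theta>\theta^*$, there is $\tau_0$ such that $\pi(q_1\ge\tau)\ge e^{-\theta\tau}$ for all large $N$ and all $\tau\ge\tau_0$.*

*Proof:* Start with empty queues, and couple the system with the one in which device 1 is deleted. Let $P_t$ be the fraction of unused preambles in this reduced system.

Fix a small $\epsilon>0$. By Lemmas 4 and 5 and (F1), there is $t_0$ such that $\Pr(P_{t_0}>p+\epsilon)\le\epsilon/2$ for large $N$. Monotonicity extends this to all $t\ge t_0$. Thus, with probability at least $\frac12$, at most $t_0+\epsilon T$ of the first $T$ slots have $P_t>p+\epsilon$.

Given the reduced system, the $s_1(t)$ are dominated by independent ${\rm Bern}(P_t)$ variables that are independent of device 1's arrivals. Let $\xi_t$ be iid differences of independent ${\rm Pois}(\bar\lambda-\epsilon)$ and ${\rm Bern}(p+\epsilon)$ variables. Then,
$$\pi(q_1\ge\tau)\ge\Pr(q_1(T)\ge\tau)\ge\tfrac12\Pr\Big(\sum_{t<T}\xi_t\ge\tau+t_0+\epsilon T\Big).$$

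Let $\theta_\epsilon$ be the positive root of $\Lambda(\cdot\,;\bar\lambda-\epsilon,p+\epsilon)$, and let $m_\epsilon$ be the slope there. Take $T=\lceil\tau/(m_\epsilon-2\epsilon)\rceil$. The last probability does not depend on $N$, and by Cramér's theorem it is at least $e^{-\theta_\epsilon m_\epsilon T-o(T)}$. Finally, $\theta_\epsilon m_\epsilon/(m_\epsilon-2\epsilon)\to\theta^*$ as $\epsilon\to0$. ∎

### B. Three Types of States

We first show that the activity stays low for a long time once the system is near $\nu$.

**Lemma 7.** *For each $\alpha'>\alpha$, there are an open neighborhood $U$ of $\nu$ and constants $c,C$ with the following property. For large $N$, any initial empirical measure in $U$, and any $T$, with probability at least $1-Te^{-cN}$,*
$$K(t)\le\alpha'N\quad\text{and}\quad Q(t+1)-Q(0)\le CN\quad\text{for all }t<T .$$

*Proof:* We may assume that $\alpha'<1/\eta$, so that $f(\alpha')>\bar\lambda$. Choose $\lambda'>\bar\lambda$ and $p'<e^{-\eta\alpha'}$ with $\epsilon:=(\alpha'-\lambda'/p')/2>0$. Since $\nu(\infty)=0$, there is a neighborhood $U$ within total variation distance $\epsilon$ of $\nu$.

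By symmetry, each slot can be generated as follows. Draw the arrivals, and then the total number $S$ of successes given $K$. Draw iid uniform marks $\zeta_n\in[0,1]$, and let the $S$ active devices with the smallest marks succeed.

Let $\hat q_n$ be independent queues with $\hat q_n(0)=q_n(0)$, with ${\rm Pois}(\lambda')$ arrivals that dominate $a_n$, and with services $\mathbf 1\{\zeta_n\le p'\}$. Their stationary law dominates $\nu$, has an exponential moment, and has activity $\lambda'/p'$. Thus, their expected active fraction is always at most $\lambda'/p'+\epsilon=\alpha'-\epsilon$.

In any slot, each of the following events has probability at most $e^{-cN}$.

1. More than $\alpha'N$ of the queues $\hat q_n$ are active.
2. Fewer than $(1-e^{-\bar\lambda})N/2$ devices have $a_n\ge1$.
3. $(1-e^{-\bar\lambda})N/2\le K\le\alpha'N$, and $S$ is less than the number of active devices with $\zeta_n\le p'$.
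4. $\sum_n(\hat q_n(t+1)-\hat q_n(0))>CN$, for a sufficiently large $C$.

Events 1 and 2 concern sums of independent indicators. For event 3, apply (F1) to the two counts, whose conditional means are $Kr^{K-1}\ge K(e^{-\eta\alpha'}-o(1))$ and $Kp'$. For event 4, each summand is at most the same queue started empty, which is dominated by its stationary law. The Chernoff bound then applies.

Until one of these events occurs, induction shows that $q_n\le\hat q_n$, that $K\le\alpha'N$, and that every active device with $\zeta_n\le p'$ succeeds. A union bound completes the proof. ∎

Let $\epsilon_0=(1-1/\eta)/2$. Call a state *congested* if fewer than $\epsilon_0N$ queues are empty.

Fix $U$ as in Lemma 7. For each $\mu$ with $\mu(0)\ge\epsilon_0$, Lemma 5 gives $t\ge1$ such that $\sum_{j<t}(\bar\lambda-f(k_j))<-2$ or $\Phi^t\mu\in U$. Either condition holds with a margin on a neighborhood of $\mu$.

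By compactness and Lemma 4, there is a constant $t_1$ such that each non-congested state can be assigned a time $t\in\{1,\ldots,t_1\}$ and one of two types:

- *draining*: $Q(t)-Q(0)\le-N$ w.o.p.;
- *relaxing*: the empirical measure at time $t$ is in $U$ w.o.p.

Among congested states, full saturation is exactly the worst case.

**Lemma 8.** *There is $\gamma_0>0$ such that, for large $N$, all $\theta\in[0,\theta^*]$ and $\gamma\in[0,\gamma_0]$, and every congested state with $q_1\ge1$,*
$$\mathbb Ee^{W_1(1)-W_1(0)}\le e^{\psi(\theta,\gamma)} .$$

*Proof:* Suppose that exactly devices $1,\ldots,k$ transmit. Let $S$ be the number of successes among devices $2,\ldots,k$, and let $Y$ be the number of unused preambles. Put
$$\omega=e^{-\theta s_1-\gamma S},\qquad G_k=\mathbb E\omega .$$
After conditioning on the arrivals, it suffices to show that $G_k\le G_{k+1}$ for $(1-\epsilon_0)N\le k<N$.

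An additional device multiplies $\omega$ by $e^{-\gamma}$ with probability $Y/L$, by $e^\gamma$ with probability $S/L$, and by $e^\theta$ with probability $s_1/L$. Otherwise, $\omega$ is unchanged. Hence,
$$G_{k+1}-G_k\ge\frac\gamma L\,\mathbb E[\omega(S-Y)].$$

In the stated range of $k$, we have $\mathbb E[S-Y]=(k-L)r^{k-1}\ge2c_1N$ for some $c_1>0$. By (F1), $\Pr(S-Y<c_1N)\le e^{-c_2N}$ for some $c_2>0$. Since $e^{-\theta^*-\gamma_0N}\le\omega\le1$,
$$\mathbb E[\omega(S-Y)]\ge\tfrac12c_1Ne^{-\theta^*-\gamma_0N}-Le^{-c_2N}.$$
This is positive for $\gamma_0=c_2/2$ and large $N$. ∎

**Lemma 9.** *Let $\theta,\gamma>0$ depend on $N$, and put $\kappa=\gamma/\theta$. Suppose that*
$$\psi(\theta,\gamma)\le0,\quad\limsup\theta<\theta^*,\quad\kappa\to0,\quad N\kappa\to\infty .$$
*Then, $\theta^-\ge\theta$ for all large $N$.*

*Proof:* Fix $\theta_0\in(\limsup\theta,\theta^*)$. Choose $\alpha'>\alpha$ with $\Lambda(\theta_0;\bar\lambda,e^{-\eta\alpha'})<0$, and take $U$ from Lemma 7. Let $T=\lceil N\sqrt\kappa\rceil$, so that $N\kappa=o(T)$ and $T=o(N)$.

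For each non-congested state, we construct a stopping time $J\le T$ such that, whenever $q_i(0)\ge N$,
$$\mathbb Ee^X\le\tfrac12,\qquad X:=\theta_0\Delta q_i+\kappa\theta_0\sum_{n\ne i}\Delta q_n, \tag{10}$$
where the changes are taken over $J$ slots. Device $i$ is active throughout these slots. Let $t\le t_1$ be the time assigned to the state.

*Draining states.* Take $J=t$ and $\mathcal G=\{\Delta Q\le-N\}$, which holds w.o.p. Since $X=(1-\kappa)\theta_0\Delta q_i+\kappa\theta_0\Delta Q$,
$$\mathbb E[e^X;\mathcal G]\le\exp\big(t_1\lambda(e^{\theta_0}-1)-\theta_0\kappa N\big)\to0 .$$

*Relaxing states.* Let $\mathcal G$ be the event that $Q(j)-Q(0)\le CN$ for all $j\le T$ and $K(j)\le\alpha'N$ for $t\le j<T$. By Lemmas 4 and 7, it holds w.o.p. for a sufficiently large $C$. Let $J$ be the smaller of $T$ and the first $j$ with $Q(j)-Q(0)>CN$.

On $\mathcal G$, we have $J=T$ and $X\le\theta_0\Delta q_i+\theta_0\kappa(C+1)N$. Given the past, $K(j)$ is independent of $a_i(j)$. Given also all arrivals in the slot, $s_i(j)\sim{\rm Bern}(r^{K(j)-1})$. Hence,
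$$\mathbb E\big[e^{\theta_0(a_i(j)-s_i(j))}\mathbf 1\{K(j)\le\alpha'N\}\,\big|\,\text{past}\big]\le e^{\Lambda(\theta_0;\lambda,r^{\alpha'N})}\le e^{-c}. \tag{11}$$
It follows that
$$\mathbb E[e^X;\mathcal G]\le\exp\big(O(1)+O(\kappa N)-cT\big)\to0 .$$

*The complement of $\mathcal G$.* For both types,
$$X\le\theta_0\sum_{j<T}a_i(j)+\kappa\theta_0\Big(CN+t_1\max_{j<T}\sum_na_n(j)\Big).$$
Bound the exponential of the maximum by a sum of exponentials. Since $T=o(N)$ and $\kappa\to0$, Poisson moment generating functions and the Cauchy–Schwarz inequality give $\mathbb Ee^{2X}\le e^{o(N)}$. A second use of that inequality gives
$$\mathbb E[e^X;\mathcal G^c]\le e^{o(N)-cN}\to0 .$$
All these estimates are uniform in the state, and $J$ does not depend on $i$. This proves (10).

Now take the parameters $(s\theta,s\gamma)$ with $0<s<1$. For non-congested states, $\Delta W_i=(s\theta/\theta_0)X$. Jensen's inequality and (10) give the factor $2^{-s\theta/\theta_0}<1$. For congested states, $J=1$ and Lemma 8 give the factor $e^{\psi(s\theta,s\gamma)}<1$.

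Lemma 2 with $M=N$ yields $\theta^-\ge s\theta$. The required size of $N$ does not depend on $s$, so we can let $s\uparrow1$. ∎

### C. The Limiting Exponent

*Proof of Theorem 2:* Let $u_N=\delta\sqrt N$, and define
$$\xi=a_1-\bar s_1+\delta,\qquad \Xi=\frac1{\sqrt N}\sum_{n\ge2}(a_n-\bar s_n+\delta).$$
Both variables are centered. By (F1) and the Poisson moment generating function, each of their exponential moments is bounded in $N$. With $\Psi_N(x,y)=\ln\mathbb Ee^{x\xi+y\Xi}$,
$$\psi(x,y/\sqrt N)=\Psi_N(x,y)-\delta x-(1-1/N)u_Ny . \tag{12}$$
In every case, Lemma 6 gives $\limsup\theta^+\le\theta^*$.

If $u=\infty$, (12) gives $\psi(\theta,N^{-1/2})\to-\infty$ for each fixed $\theta\in(0,\theta^*)$. Lemma 9 then gives $\liminf\theta^-\ge\theta^*$.

Suppose that $u<\infty$, so that $\bar\lambda=e^{-\eta}$. By (F2), $\Xi$ is asymptotically normal with variance $\sigma^2$. Conditionally on $\bar s_1=1$, the other devices are $N-1$ balls in $L-1$ cells. Their mean number of successes changes by $(N-1)(\beta_2/\beta_1-\beta_1)=O(1)$, so $\Xi$ has the same normal limit under this conditioning.

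Hence, $\xi$ and $\Xi$ are asymptotically independent. The moment bounds imply
$$\Psi_N(x,y)\to\Lambda_0(x)+\sigma^2y^2/2,\qquad\Lambda_0:=\Lambda(\cdot\,;e^{-\eta},e^{-\eta}),$$
locally uniformly, together with all derivatives. By (12),
$$u_N^{-2}\psi\big(u_Nx,u_Ny/\sqrt N\big)\to u^{-2}\Lambda_0(ux)-y+\sigma^2y^2/2 .$$
For $u=0$, this follows from Taylor's formula, with the first term read as $\Lambda_0''(0)x^2/2$.

The rightmost point at which the limit is non-positive has $y=1/\sigma^2$, $x>0$, and $u^{-2}\Lambda_0(ux)=1/(2\sigma^2)$. By (F3), $\theta_{\rm c}\to\vartheta(u)$, and $\sqrt N\gamma_{\rm c}/\theta_{\rm c}$ has a positive finite limit.

If $\vartheta(u)<\theta^*$, Lemma 9 applies to $(\theta_{\rm c},\gamma_{\rm c})$. With Lemma 1, it gives $\theta^-=\theta^+=\theta_{\rm c}$ for large $N$. Otherwise, Lemma 9 applies to $s(\theta_{\rm c},\gamma_{\rm c})$ for every fixed $s\in(0,\theta^*/\vartheta(u))$. This gives $\liminf\theta^-\ge\theta^*$. ∎

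### D. Moderate Thresholds

*Proof of Theorem 3:* By Lemma 6, it suffices to show that, for each $\theta\in(0,\theta^*)$ and large $N$,
$$\pi(q_1\ge\tau)\le Ce^{-\theta\tau}+e^{-cN}\quad\text{for all }\tau. \tag{13}$$
Choose $\alpha'>\alpha$ with $\Lambda(\theta;\bar\lambda,e^{-\eta\alpha'})<0$, and take $U$ from Lemma 7. Start from $\pi$, and run the chain in stages until a stage ends with the empirical measure in $U$. A stage lasts one slot from a congested state, and the assigned time $t\le t_1$ otherwise.

- From a congested state, $\mathbb E\Delta Q\le-N\delta$, because $kr^{k-1}$ decreases for $k\ge L$.
- From a draining state, $\mathbb E\Delta Q\le-N/2\le-N\delta$.
- From a relaxing state, $\mathbb E\Delta Q\le Nt_1$, and the stage ends in $U$ with probability at least $\frac12$.

The expected number of relaxing stages is at most 2. Since $Q\ge0$, optional stopping bounds the expected number of other stages by $(\mathbb E_\pi Q+2Nt_1)/(N\delta)$. By (2), the expected time to reach $U$ is at most $C/\delta^2=e^{o(N)}$.

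Let $T=\lceil e^{c'N}\rceil$, where $c'>0$ is smaller than the constant $c$ in Lemma 7. By Markov's inequality, (2), and Lemma 7, the event
$$\mathcal G=\{q_1(T)\le\sqrt T,\ \ K(t)\le\alpha'N\text{ for }T\le t<2T\}$$
holds w.o.p.

Let $S_j=\sum_{t=2T-j}^{2T-1}(a_1(t)-s_1(t))$. Iterating (1) gives
$$q_1(2T)=\max\Big\{\max_{0\le j<T}S_j,\ q_1(T)+S_T\Big\}.$$
The argument for (11), applied to the number of active devices other than device 1, gives $\mathbb E[e^{\theta S_j};\mathcal G]\le e^{-cj}$ for $j\le T$. Thus,
$$\pi(q_1\ge\tau)\le\Pr(\mathcal G^c)+e^{-\theta\tau}\Big(\sum_{j\ge0}e^{-cj}+e^{\theta\sqrt T-cT}\Big),$$
which proves (13). ∎

## VII. Numerical Results

The values in this section are evaluations of the formulas above. For $\eta=2$ and $\bar\lambda=e^{-2}$, we have $\theta^*\approx1.99$ and $\sigma^2\approx0.216$, and (5) gives $u_{\rm c}\approx0.56$. Asymptotically, decoupling therefore fails when the spare capacity is below about $0.56/\sqrt N$.

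Consider $(N,L)=(50,25)$, a system simulated in [3], for which $\lambda_{\max}\approx0.1353$. By (3), the true exponent behaves as $35.0\,\delta$ near capacity. The decoupled exponent stays close to 1.99.

The gap is also large away from capacity. Put $m=(\beta_1-\beta_2)/(1-\beta_1)\approx0.13618$. In this system, $\mathbb E[\bar s_n\mid\bar s_1]\le m$ for $n\ge2$. Jensen's inequality and minimization over $\gamma$ give
$$\psi(\theta,\gamma)\ge\Lambda(\theta;\lambda,\lambda_{\max})-(N-1)\Big(m\ln\frac m\lambda-m+\lambda\Big).$$
At $\lambda=0.12$, the subtracted term is about $0.0512$, while $\Lambda(0.71;\lambda,\lambda_{\max})\approx0.0528$. By convexity and Lemma 1, $\theta^+\le0.71$, whereas $\theta^*\approx2.25$.

The simulations in [3] use thresholds $\tau\le4$. Their agreement with $\theta^*$ is consistent with Theorem 3, but the same slope cannot hold in the far tail.

## VIII. Concluding Remarks

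In this paper, we studied the QoS exponent of fast retrial with equal Poisson arrival rates, without assuming independent queues. We found it exactly near capacity for every $N\ge L\ge2$, and found its limit for large systems satisfying (4). In that regime, there is a sharp change from the decoupled exponent to the collective one when the spare capacity falls below $u_{\rm c}/\sqrt N$.

Several questions remain. Our proofs use compactness and give no explicit values for $\lambda_0$ or for the required system size. They also do not locate the queue length at which the tail changes slope. Unequal arrival rates are a further topic, since the most likely rare event may then keep only some of the devices backlogged.

## References

[1] Y.-J. Choi, S. Park, and S. Bahk, "Multichannel random access in OFDMA wireless networks," *IEEE J. Sel. Areas Commun.*, 2006.

[2] J. Choi, "Low-latency multichannel ALOHA with fast retrial for machine-type communications," *IEEE Internet Things J.*, 2019.

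[3] J. Choi, "On fast retrial for two-step random access in MTC," arXiv:2007.12848, 2020.

[4] B. S. Tsybakov and V. A. Mikhailov, "Ergodicity of a slotted ALOHA system," *Probl. Inf. Transm.*, 1979.

[5] W. Szpankowski, "Stability conditions for some distributed systems: Buffered random access systems," *Adv. Appl. Probab.*, 1994.

[6] C. Bordenave, D. McDonald, and A. Proutière, "Asymptotic stability region of slotted-Aloha," arXiv:0809.5023, 2008.

[7] N. D. Vvedenskaya and Yu. M. Suhov, "Multi-access system with many users: Stability and metastability," *Probl. Inf. Transm.*, 2007.

[8] W. König and C. Kwofie, "The throughput in multi-channel (slotted) ALOHA: Large deviations and analysis of bad events," arXiv:2301.08180, 2023.

[9] R. D. Foley and D. R. McDonald, "Bridges and networks: Exact asymptotics," *Ann. Appl. Probab.*, 2005.

[10] M. Miyazawa, "Tail decay rates in double QBD processes and related reflected random walks," *Math. Oper. Res.*, 2009.

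[11] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.

[12] V. F. Kolchin, B. A. Sevast'yanov, and V. P. Chistyakov, *Random Allocations*, Winston, 1978.

[13] J. Keilson and L. D. Servi, "A distributional form of Little's law," *Oper. Res. Lett.*, 1988.

[14] S. P. Meyn and R. L. Tweedie, "State-dependent criteria for convergence of Markov chains," *Ann. Appl. Probab.*, 1994.

[15] M. I. Reiman and R. J. Williams, "A boundary property of semimartingale reflecting Brownian motions," *Probab. Theory Related Fields*, 1988.
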